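# Pointwise optimal low rank thin plate spline smoothing needs a longer or a tapered Demmler-Reinsch basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Demmler-Reinsch basis (TDRB) smoother of Bach (2026) is a best rank $k$ approximation of a thin plate spline in Frobenius and spectral norm. For penalty order $m$ and input dimension $d$, its average squared error attains the optimal rate with $k\asymp n^{d/(2m+d)}$ basis functions. We ask whether the same is true of the error at a single point, and show that it is not. We determine the exact order of the pointwise variance and of the worst case bias over Hölder classes. For $d\ge2$ and smoothness $m$, the optimal pointwise rate is attainable if and only if $k\gtrsim n^{6md/\{(2m+d)(6m-d+1)\}}$. For the usual bivariate spline this is $n^{4/11}$ instead of $n^{1/3}$, and the globally optimal tuning with $k\asymp n^{1/3}$ has pointwise risk $n^{-1/2}$ instead of $n^{-2/3}$. The results cover grids and random designs, and the inputs away from the target point may be arbitrary in a bounded set. We also show that tapering the coefficients removes the loss without changing the basis or the cost.

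## 1 Pointwise accuracy of low rank thin plate splines

Consider responses $y_1,\dots,y_n$ observed at distinct inputs $x_1,\dots,x_n\in\mathbb R^d$, and fix an integer $m\ge2$ with $m>d/2$. Write $(f,g)_n=n^{-1}\sum_i f(x_i)g(x_i)$, $\|f\|_n^2=(f,f)_n$ and
$$\mathcal B(f,g)=\sum_{|\nu|=m}\frac{m!}{\nu!}\int_{\mathbb R^d}D^\nu f\,D^\nu g\,dx,\qquad J(f)=\mathcal B(f,f).$$
The thin plate spline $\widehat f_\lambda$ minimizes $\|y-f\|_n^2+\lambda J(f)$ over the Beppo Levi space $\mathrm{BL}^m$ of continuous functions with $J(f)<\infty$. The penalty vanishes on the $M$-dimensional space $\mathcal P_{m-1}$ of polynomials of degree below $m$. We assume that no nonzero member of $\mathcal P_{m-1}$ vanishes at all inputs. Then $\widehat f_\lambda$ is unique and lies in the $n$-dimensional space $\mathcal S_n$ of natural thin plate splines. This space is $\mathcal B$-orthogonal to the functions that vanish at all inputs (Duchon, 1977; Meinguet, 1979).

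A Demmler-Reinsch basis $\varphi_1,\dots,\varphi_n$ of $\mathcal S_n$ satisfies $(\varphi_j,\varphi_l)_n=\delta_{j,l}$ and $\mathcal B(\varphi_j,\varphi_l)=\gamma_j\delta_{j,l}$, where $0=\gamma_1=\dots=\gamma_M<\gamma_{M+1}\le\dots\le\gamma_n$. Refining the thin plate regression splines of Wood (2003), Bach (2026) proposed the TDRB smoother
$$\widehat f^k_\lambda=\sum_{j=1}^k\frac{(y,\varphi_j)_n}{1+\lambda\gamma_j}\,\varphi_j,\qquad M<k\le n.$$
It costs $O(n^2k)$ operations, and its smoother matrix is a best rank $k$ approximation of that of $\widehat f_\lambda$. For quasi-uniform inputs, Bach obtains the optimal rate $n^{-2m/(2m+d)}$ for the loss $\|\cdot\|_n^2$ already with
$$\lambda\asymp n^{-2m/(2m+d)},\qquad k\asymp n^{d/(2m+d)}.\tag{1}$$
Similar guarantees hold for spectrally truncated kernel ridge regression (Amini, 2021) and for sparse Gaussian processes (Nieman et al., 2022).

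These results concern errors averaged over the domain. A fitted surface, however, is usually read point by point, through contour plots, predictions and pointwise credible bands. How many basis functions does the TDRB smoother need to be optimal at a given point?

The closest statistical result that we know of is due to Travis and Ray (2023). They give a sufficient rank for pointwise inference with a rescaled Brownian motion prior on a one-dimensional grid, where the eigenvectors are explicit. We are not aware of a result for $d\ge2$, or of a proof that additional basis functions are necessary.

Harmonic analysis suggests that they are. Cutting off a Fourier expansion at frequency $\omega$ costs a factor $\log\omega$ in the uniform norm if $d=1$ (Kolmogorov, 1935), and a factor $\omega^{(d-1)/2}$ if $d\ge2$ (see Alimov et al., 1976). On a compact manifold, the kernel of a spectral projector of the Laplacian differs from the Euclidean one by $O(\omega^{(d-1)/2})$ in $L^2$ (Lapointe et al., 2009, Theorem 2.1.2).

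Those theorems are about differential operators. The Demmler-Reinsch basis instead consists of eigenvectors of an $n\times n$ matrix that depends on the whole, possibly random, design, and $k$ grows like a power of $n$. Perturbation bounds for kernel matrices, such as those of Stankewitz and Wahl (2026), start from assumptions on the population eigenfunctions. We avoid individual eigenfunctions altogether and analyze the thin plate spline with a complex smoothing parameter. Our contributions are the following.

- We find the exact order of the pointwise variance and worst case bias of the TDRB smoother, jointly in $k$ and $\lambda$.
- We deduce a necessary and sufficient number of basis functions for the optimal pointwise rate. For every $d\ge2$ it exceeds the number in (1) by a power of $n$.
- We show that a tapered TDRB smoother is pointwise optimal under the tuning (1).

Section 2 states the results for the TDRB smoother, Section 3 treats the tapered version and Section 4 discusses their scope. All proofs are in Appendix A.

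## 2 The pointwise risk of the TDRB smoother

For $0<s\le m$ put $l=\lceil s\rceil-1$. Let $\mathcal F^s$ be the class of functions on $\mathbb R^d$ whose derivatives of order at most $l$ are bounded by one, and whose derivatives of order $l$ are Hölder continuous with exponent $s-l$ and constant one. Let $\mathcal F^0$ consist of all functions bounded by one. For a fixed target point $x_0$ define
$$\mathrm{Bias}_s(\widehat f)=\sup_{f_0\in\mathcal F^s}|\mathbb E\widehat f(x_0)-f_0(x_0)|,\qquad R_s(\widehat f)=\sup_{f_0\in\mathcal F^s}\mathbb E\{\widehat f(x_0)-f_0(x_0)\}^2 .$$
We also set
$$h_n=\Big(\frac{\log n}{n}\Big)^{1/(d+2)},\qquad K_n=h_n^{-d},\qquad L_k=\begin{cases}\log k,&d=1,\\ k^{(d-1)/(2d)},&d\ge2.\end{cases}$$
We work under three assumptions.

- **A1)** $y_i=f_0(x_i)+\epsilon_i$, with uncorrelated centred errors of variance $\sigma^2>0$.
- **A2)** The inputs, which may depend on $n$, lie in a fixed bounded set $\Omega$.
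- **A3)** There are an open ball $U\subset\Omega$ centred at $x_0$, a positive function $\rho\in C^\infty(\overline U)$ and a constant $C$ such that, for all large $n$ and all $u\in C_c^\infty(U)$,
$$\Big|\,\|u\|_n^2-\int u^2\rho\,dx\Big|\le Ch_n\Big\{\int u^2dx+h_n^{2m}J(u)\Big\}.$$

Assumption A3) says that the inputs have density $\rho$ near $x_0$. It places no restriction on the inputs outside $U$. The standard designs satisfy it.

**Proposition 1.** *Assumption A3) holds*

*i) almost surely, if the inputs are i.i.d. and their law has a positive density $\rho\in C^\infty(\overline U)$ on $U$;*

*ii) with constant $\rho$, if the inputs in $U$ are the points in $U$ of a cubic lattice with spacing $\ell_n$, and $n\rho\ell_n^d=1+O(h_n)$.*

*Proof.* See Appendix A.1. ∎

For random inputs, all expectations are conditional on the design. The constants in $\lesssim$ and $\asymp$ never depend on $n$, $k$ or $\lambda$. We use the convention $0^0=1$.

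**Theorem 1.** *Assume A1)–A3) and fix $s\in[0,m]$. For all large $n$, all $M<k\le K_n$ and all $\lambda\in[0,1]$,*
$$\operatorname{Var}\widehat f^k_\lambda(x_0)\asymp\frac{\min\{k,\lambda^{-d/(2m)}\}}{n},\qquad \mathrm{Bias}_s(\widehat f^k_\lambda)\asymp\lambda^{s/(2m)}+\frac{L_k\,k^{-s/d}}{1+\lambda k^{2m/d}}.$$

*Proof.* See Appendix A.3. ∎

The factor $L_k$ has no counterpart in the average error. It is caused by the jump of the shrinkage factors at index $k$, and $1/(1+\lambda k^{2m/d})$ is the order of that jump. The next theorem optimizes over $\lambda$. It holds for all $k$, including the full thin plate spline $k=n$.

**Theorem 2.** *Assume A1)–A3). For all large $n$ and all $M<k\le n$,*
$$\inf_{\lambda\in[0,1]}R_m(\widehat f^k_\lambda)\asymp n^{-2m/(2m+d)}+k^{-2m/d}L_k^{2/3}.$$
*This order is attained when $\lambda$ equals the larger of the two summands. Consequently, some choice of $\lambda_n$ gives $R_m(\widehat f^{k_n}_{\lambda_n})=O(n^{-2m/(2m+d)})$ if and only if $k_n\gtrsim k_n^*$, where*
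$$k_n^*=\begin{cases}n^{1/(2m+1)}(\log n)^{1/(3m)},&d=1,\\[2pt] n^{\frac{d}{2m+d}\cdot\frac{6m}{6m-d+1}},&d\ge2.\end{cases}$$

*Proof.* See Appendix A.4. ∎

Here $n^{-2m/(2m+d)}$ is the classical optimal rate for pointwise estimation (Stone, 1980). Table 1 evaluates the theorems for the lowest possible penalty order in dimensions two to four.

| $(d,m)$ | $k$ in (1) | $k_n^*$ | optimal risk | risk under (1) | risk for $k$ as in (1), best $\lambda$ |
|---|---|---|---|---|---|
| $(2,2)$ | $n^{1/3}$ | $n^{4/11}$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-11/18}$ |
| $(3,2)$ | $n^{3/7}$ | $n^{18/35}$ | $n^{-4/7}$ | $n^{-2/7}$ | $n^{-10/21}$ |
| $(4,3)$ | $n^{2/5}$ | $n^{12/25}$ | $n^{-3/5}$ | $n^{-3/10}$ | $n^{-1/2}$ |

*Table 1: Numbers of basis functions and exact orders of the pointwise risk $R_m$.*

**Remark 1.** The theorems and their proofs have several consequences.

a) *Absolute weights.* Write $\widehat f_\lambda^k(x_0)=\sum_iw_iy_i$. Under (1), the case $s=0$ gives $\sum_i|w_i|\asymp L_k\to\infty$. For the full spline with the same $\lambda$, this sum is bounded by Lemma 4 in the appendix.

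b) *Loss of locality.* For $d\ge2$, the functions that produce the factor $L_k$ vanish on a fixed neighbourhood of $x_0$. The additional bias thus comes from distant observations.

c) *Rougher functions.* Under (1) and for $d\ge2$, the risk $R_s$ tends to zero if and only if $s>(d-1)/2$. In three dimensions, the TDRB smoother with this tuning is therefore not uniformly consistent at $x_0$ over Lipschitz functions. The full spline is uniformly consistent for every $s>0$.

d) *Credible intervals.* Let $\lambda_n$ be as in (1) and $k_n=o(k_n^*)$. Then $\lambda_n^{-1/2}\mathrm{Bias}_m\to\infty$. In the Bayesian formulation of Bach (2026) with fixed variance parameters, the posterior variance at $x_0$ is $\sigma^2n^{-1}\sum_{j\le k}\varphi_j(x_0)^2/(1+\lambda_n\gamma_j)$. This is $O(\lambda_n)$ by Lemma 1. By Chebyshev's inequality, the smallest coverage over $\mathcal F^m$ of the central credible interval tends to zero.

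e) *A fixed function.* In the setting of d), the uniform boundedness principle gives a single $f_0\in\mathcal F^m$ whose mean squared error at $x_0$ is not $O(n^{-2m/(2m+d)})$.

## 3 The tapered TDRB smoother

The loss in Theorem 2 can be avoided within the span of the first $k$ basis functions. We apply the summation method of Bochner (1936) to the Demmler-Reinsch expansion.

**Definition 1.** For $q\ge0$, the tapered TDRB smoother is
$$\widehat f^{k,q}_\lambda=\sum_{j=1}^k\omega_j\,(y,\varphi_j)_n\,\varphi_j,\qquad \omega_j=\frac{(1-\gamma_j/\gamma_k)^q}{1+\lambda\gamma_j}.$$

The choice $q=0$ gives $\widehat f_\lambda^k$.

**Theorem 3.** *Assume A1)–A3), and fix $s\in[0,m]$ and $q>(d-1)/2$. For all large $n$, all $M<k\le K_n$ and all $\lambda\in[0,1]$,*
$$\operatorname{Var}\widehat f^{k,q}_\lambda(x_0)\asymp\frac{\min\{k,\lambda^{-d/(2m)}\}}{n},\qquad \mathrm{Bias}_s(\widehat f^{k,q}_\lambda)\asymp\lambda^{s/(2m)}+k^{-s/d}.$$
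*In particular, $R_m(\widehat f^{k,q}_\lambda)\asymp n^{-2m/(2m+d)}$ under the tuning (1).*

*Proof.* See Appendix A.3. ∎

For bivariate smoothing one may take $q=1$. The taper uses only the output of Algorithm 1 in Bach (2026), so the cost remains $O(n^2k)$.

The optimal average error is preserved too. With $\omega_j=0$ for $j>k$, we have $(1-\omega_j)^2\lesssim(\lambda+1/\gamma_k)\gamma_j$ for all $j$. Together with Lemma 2 this gives
$$\mathbb E\|\widehat f^{k,q}_\lambda-f_0\|_n^2\lesssim(\lambda+k^{-2m/d})J(f_0)+k/n,\qquad f_0\in\mathrm{BL}^m.$$

## 4 Discussion

The best approximation of the smoother matrix in Frobenius and spectral norm is not rate optimal for pointwise estimation, since another smoother of no larger rank does polynomially better when $d\ge2$. We close with three comments.

- *Choice of $k$.* Bach (2026) suggests monitoring the proportion of prior variance explained. The unexplained proportion is $\sum_{j>k}\gamma_j^{-1}/\sum_{j>M}\gamma_j^{-1}$, which has order $k^{1-2m/d}$ for $k\le K_n/2$ by Lemma 2. For $d=m=2$, pointwise optimality requires it to be $O(n^{-4/11})$. With the taper, order $n^{-1/3}$ is enough.
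- *Nature of the loss.* The lower bounds are worst case statements. The least favourable functions oscillate at the frequency of the last retained basis function. For a particular smooth function the loss may be absent, and we have not studied its size in finite samples.
- *Scope.* We treat interior points, locally smooth design densities and deterministic tuning parameters. The lower bounds carry over to the supremum norm. We do not prove upper bounds at the boundary, or results for the regression splines of Wood (2003).

## A Appendix

### A.1 Proof of Proposition 1 (Designs)

i) We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $X_i$ are independent centred symmetric $N\times N$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2N\exp\{-t^2/(2v+2bt/3)\}.$$

Put $h=h_n$. Let $(e_l)$ be the real trigonometric orthonormal basis of a cube containing $U$, with frequencies $\xi_l$, and let $w_l=(1+|h\xi_l|^{2m})^{-1/2}$. Each $u\in C_c^\infty(U)$ has the form $\sum_lc_lw_le_l$ with $|c|^2=\int u^2+h^{2m}J(u)$.

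Since $2m-d\ge1$, we have $\sum_lw_l^2\lesssim h^{-d}$, and the frequencies with $|\xi_l|>n^{2m+4}$ contribute $O(n^{-4})$ to this sum. Discarding them changes $u^2$ by $O(|c|^2/n)$, uniformly on $U$. The number $N$ of remaining frequencies is polynomial in $n$.

The vectors $v_i=1_U(x_i)(w_le_l(x_i))_l\in\mathbb R^N$ satisfy $|v_i|^2\lesssim h^{-d}$ and $\|\mathbb Ev_iv_i^t\|\le\sup\rho$. Apply the inequality to $X_i=v_iv_i^t-\mathbb Ev_iv_i^t$ with $t=Anh$. Since $nh^{d+2}=\log n$, the probability is at most $2Nn^{-c'A^2}$ for large $n$, with $c'>0$. This is summable for a large constant $A$, and the Borel-Cantelli lemma gives A3).

ii) Write $\ell=\ell_n$ and translate so that the lattice is $\ell\mathbb Z^d$. Poisson summation and Parseval's identity give
$$\ell^d\sum_{i\in\mathbb Z^d}u(\ell i)^2=(2\pi)^{-d}\int_{[-\pi/\ell,\pi/\ell]^d}\Big|\sum_{i\in\mathbb Z^d}\widehat u(\xi+2\pi i/\ell)\Big|^2d\xi .$$
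By Cauchy-Schwarz and $2m>d$, the sum over $i\ne0$ has $L^2$ norm $O(\ell^mJ(u)^{1/2})$ on the cube. The same bound holds for $\widehat u$ outside the cube. So the square root of the left side is $\|u\|_{L^2}+O(\ell^mJ(u)^{1/2})$. Squaring gives A3) with the factor $h_n+(\ell/h_n)^m$ in place of $h_n$. Finally, $(\ell/h_n)^m\lesssim n^{-2m/\{d(d+2)\}}\le h_n$. ∎

### A.2 Auxiliary results

We use the following notation and conventions.

- We take $x_0=0$, $U=B(0,2r_0)$ and $V=B(0,r_0)$. The empirical measure of the inputs is $P_n$, and $n$ is large.
- A scale $h$ is *admissible* if $ch_n\le h\le C$. The constants $c,C>0$ are arbitrary but fixed, and implied constants may depend on them.
- Functions may be complex-valued. The forms $(\cdot,\cdot)_n$ and $\mathcal B$ are extended bilinearly, while norms and $J(v)=\int|\nabla^mv|^2$ use moduli.
- For any function $v$ we write $v_j=(v,\varphi_j)_n$ and $v_\infty=v-\sum_jv_j\varphi_j$. The function $v_\infty$ vanishes at the inputs. On $\mathrm{BL}^m$ we therefore have $\mathcal B(u,v)=\sum_j\gamma_ju_jv_j+\mathcal B(u_\infty,v_\infty)$.

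Define
$$\|v\|_{n,h}^2=\|v\|_n^2+h^{2m}J(v),\qquad \|v\|_{h,A}^2=\sum_{|\nu|\le m}h^{2|\nu|}\int_A|D^\nu v|^2,\qquad\|v\|_h=\|v\|_{h,\mathbb R^d}.$$
The first norm makes $\mathrm{BL}^m$ a Hilbert space. By polarization and density, A3) implies
$$\Big|(u,v)_n-\int uv\rho\Big|\lesssim h_n\|u\|_h\|v\|_h\tag{2}$$
for admissible $h$ and all $u,v\in H^m$ with compact support in $U$.

**Lemma 1 (Local bounds).** *Let $h$ be admissible. Every ball of radius $h$ centred in $V$ has $P_n$-mass $O(h^d)$. Moreover, for $v\in\mathrm{BL}^m$,*
$$\|v\|_{h,V}\lesssim\|v\|_{n,h},\qquad|v(0)|\lesssim h^{-d/2}\|v\|_{n,h},\qquad\sum_{j=1}^n\frac{\varphi_j(0)^2}{1+h^{2m}\gamma_j}\lesssim h^{-d}.$$

*Proof.* We may assume $h\le r_0/3$. Let $Q$ be such a ball. Applying (2) to a rescaled bump function between $1_Q$ and $1_{2Q}$ gives $P_n(Q)\lesssim h^d$.

Next let $\beta$ be a rescaled bump between $1_{Q/2}$ and $1_Q$, and let $p\in\mathcal P_{m-1}$. Scaling and equivalence of norms on $\mathcal P_{m-1}$ give $\|\beta p\|_h^2\lesssim h^d\sup_Q|p|^2\lesssim\int|\beta p|^2\rho$. Since $h_n\to0$, inequality (2) yields $h^d\sup_Q|p|^2\lesssim\int_Q|p|^2dP_n$.

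By the Bramble-Hilbert lemma and Sobolev embedding, some $p\in\mathcal P_{m-1}$ satisfies
$$h^d\sup_Q|v-p|^2+\|v-p\|_{h,Q}^2\lesssim h^{2m}\int_Q|\nabla^mv|^2 .$$
Combining the three estimates gives
$$h^d\sup_Q|v|^2+\|v\|_{h,Q}^2\lesssim\int_Q|v|^2dP_n+h^{2m}\int_Q|\nabla^mv|^2 .$$
This proves the second inequality of the lemma. Summing over a cover of $V$ with bounded overlap proves the first. For the third, apply the second to $v=\sum_j\varphi_j(0)\varphi_j/(1+h^{2m}\gamma_j)$. For this function, $v(0)$ and $\|v\|_{n,h}^2$ both equal the sum in question. ∎

The lower bound in the next lemma uses piecewise polynomial approximation in the manner of Birman and Solomyak (1967).

**Lemma 2 (Eigenvalues).** *We have $\gamma_k\gtrsim k^{2m/d}$ for $M<k\le n$, and $\gamma_k\lesssim k^{2m/d}$ for $k\le K_n$.*

*Proof.* For the upper bound, place $k$ disjoint bumps of radius $h\asymp k^{-1/d}$ in $V$. Some nonzero linear combination $u$ has $u_j=0$ for all $j<k$. Then $\gamma_k\|u\|_n^2\le J(u)\lesssim h^{-2m}\int u^2$, and $\int u^2\lesssim\|u\|_n^2$ by (2).

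For the lower bound, split a cube containing $\Omega$ into $l^d$ equal subcubes, with $l^d\asymp k$ and $N:=k-Ml^d\gtrsim k$. Consider the functions in $\operatorname{span}(\varphi_1,\dots,\varphi_k)$ that are $L^2$-orthogonal to $\mathcal P_{m-1}$ on every subcube. They form a space of dimension at least $N$, on which $\mathcal B$ is positive definite. On this space, $\sup_\Omega|v|^2\lesssim l^{d-2m}J(v)$ by the Bramble-Hilbert lemma.

Hence $\mathcal B$-orthonormal elements $v^{(1)},\dots,v^{(N)}$ satisfy $\sum_iv^{(i)}(x)^2\lesssim l^{d-2m}$ on $\Omega$. Each has $\|v^{(i)}\|_n^2\ge1/\gamma_k$, so $N/\gamma_k\lesssim l^{d-2m}$. ∎

**Complex smoothing parameters.** Fix an admissible $h$ and put $t_j=h^{2m}\gamma_j$. Let $z\in\mathbb C$ satisfy $1/2\le|z|\le2$ and $\eta:=\operatorname{dist}(z,[0,\infty))>0$. Define
$$\mathcal A_z(u,v)=h^{2m}\mathcal B(u,v)-z(u,v)_n=\sum_j(t_j-z)u_jv_j+h^{2m}\mathcal B(u_\infty,v_\infty).$$
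Since $|t-z|\ge\eta(1+t)/5$ for $t\ge0$, the diagonal form shows that
$$\eta\|u\|_{n,h}\lesssim\sup_{\|v\|_{n,h}=1}|\mathcal A_z(u,v)|.\tag{3}$$
The unique function $G_z$ with $\mathcal A_z(G_z,v)=v(0)$ for all $v\in\mathrm{BL}^m$ is
$$G_z=\sum_j\frac{\varphi_j(0)}{t_j-z}\varphi_j+G_\infty .$$
Here $G_\infty$ vanishes at the inputs and satisfies $h^{2m}\mathcal B(G_\infty,v)=v_\infty(0)$. For a function $f$ on $\Omega$ put
$$e_z(f)=f(0)+z(G_z,f)_n=f_\infty(0)+\sum_j\frac{t_j}{t_j-z}\varphi_j(0)f_j .\tag{4}$$
For $f\in\mathrm{BL}^m$ we have $e_z(f)=h^{2m}\mathcal B(G_z,f)$. If $\lambda=h^{2m}$, then $e_{-1}(f_0)=f_0(0)-\mathbb E\widehat f_\lambda(0)$.

We compare $G_z$ with the radial function $g_z$ whose Fourier transform is $1/(|h\xi|^{2m}-z)$. By Plancherel's theorem and polar coordinates,
$$\|g_z\|_h^2\lesssim h^{-d}\int\frac{1+|\xi|^{2m}}{\big||\xi|^{2m}-z\big|^2}\,d\xi\lesssim h^{-d}\eta^{-1}.\tag{5}$$

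To account for the density, equip $U$ with the metric $\rho^{1/m}|dx|^2$. This corresponds to the local bandwidth of Silverman (1984). Let $\Psi$ be geodesic normal coordinates at $0$, defined on a neighbourhood $V_0\subset V$, and put $r(x)=|\Psi(x)|$. Choose $\chi\in C_c^\infty(V_0)$ equal to one on $\{r\le r_1\}$ for some $r_1>0$, and define
$$Tg=\rho(0)^{d/(2m)-1}\,\chi\cdot(g\circ\Psi).$$
Then $\|Tg\|_h\lesssim\|g\|_h$. Since $|\det D\Psi(0)|=\rho(0)^{d/(2m)}$, we also have $\rho\,T\delta_0=\delta_0$ for the Dirac mass $\delta_0$.

**Lemma 3 (Comparison).** *There is a differential operator $\mathcal Q$ of order at most $2m-1$, with smooth coefficients supported in $\operatorname{supp}\chi$, such that every radial distribution $g$ satisfies*
$$(-\Delta)^mTg=\rho\,T\{(-\Delta)^mg\}+\mathcal Q(g\circ\Psi).\tag{6}$$
*Moreover,*
$$\|G_z-Tg_z\|_{n,h}\lesssim h^{1-d/2}\eta^{-3/2},\qquad\text{and}\qquad\|G_z\|_{n,h}\lesssim h^{-d/2}\eta^{-1/2}\ \text{ if }\eta\gtrsim h.\tag{7}$$

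*Proof.* Let $\Delta_\rho$ be the Laplace-Beltrami operator of the metric. In the original coordinates, $(-\Delta)^m-\rho(-\Delta_\rho)^m$ has order at most $2m-1$.

In normal coordinates, the Gauss lemma shows that the metric gradient of a smooth radial function $g$ equals its Euclidean gradient. Hence $\Delta_\rho g=\Delta g+\nabla\log\upsilon\cdot\nabla g$, where $\upsilon$ is the smooth volume density. The function $\Delta g$ is radial again. By induction, $\Delta_\rho^m-\Delta^m$ acts on radial functions as a differential operator of order at most $2m-1$ with smooth coefficients. The commutator of $\Delta^m$ with $\chi$ also has order at most $2m-1$. This proves (6) for smooth $g$, and radial mollification extends it to distributions.

Since $h^{2m}(-\Delta)^mg_z-zg_z=\delta_0$, identity (6) gives
$$h^{2m}(-\Delta)^mTg_z-z\rho\,Tg_z=\delta_0+h^{2m}\mathcal Q(g_z\circ\Psi).$$
Fix $\widetilde\chi\in C_c^\infty(V)$ equal to one near $\operatorname{supp}\chi$. For $v\in\mathrm{BL}^m$, testing against $\widetilde v=\widetilde\chi v$ yields
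$$\mathcal A_z(Tg_z-G_z,v)=h^{2m}\langle\mathcal Q(g_z\circ\Psi),\widetilde v\rangle-z\Big\{(Tg_z,\widetilde v)_n-\int Tg_z\,\widetilde v\rho\Big\}.$$

In the first term, integrate by parts until each factor carries at most $m$ derivatives. There are at most $2m-1$ derivatives in total, so this term is $O(h\|g_z\|_h\|v\|_{h,V})$. The second term obeys the same bound, by (2) and $h_n\lesssim h$. Lemma 1, (3) and (5) now give the first bound in (7). The second follows because $\|Tg_z\|_{n,h}\lesssim\|g_z\|_h$ by (2). ∎

We will use a standard splitting. On $\Omega$, every $f\in\mathcal F^s$ can be written as
$$f=f^\flat+f^\sharp,\qquad\sup_\Omega|f^\flat|\lesssim h^s,\qquad\sup|\nabla^mf^\sharp|\lesssim h^{s-m},\tag{8}$$
where $f^\sharp$ is smooth and supported in a fixed ball $\Omega'$. For $s=0$ take $f^\sharp=0$. Otherwise, mollify $f$ at scale $h$ with a kernel whose moments of orders $1,\dots,m-1$ vanish, and multiply by a fixed cutoff equal to one on $\Omega$.

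The next proof uses the exponential weights of Combes and Thomas (1973).

**Lemma 4 (Bias for a complex parameter).** *If $\eta\gtrsim h$, then $|e_z(f)|\lesssim h^s\eta^{-(d+1)/2}$ for all $f\in\mathcal F^s$.*

*Proof.* The scale $\ell=h/\eta$ is admissible. Fix $\vartheta\in C_c^\infty(V)$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $0$. For $\alpha\in(0,1]$ put
$$w=\exp(\alpha p/\ell),\qquad p(x)=\vartheta(x)(\ell^2+|x|^2)^{1/2}+1-\vartheta(x).$$
Then $w(0)=e^\alpha$, the function $w$ is constant outside $V$, and
$$|D^\nu w^{\pm1}|\lesssim\alpha\ell^{-|\nu|}w^{\pm1}\lesssim\alpha\eta h^{-|\nu|}w^{\pm1},\qquad1\le|\nu|\le m.$$

Let $u=wG_z$. Since $\mathcal A_z(u/w,wv)=w(0)v(0)$, we have
$$\mathcal A_z(u-w(0)G_z,v)=h^{2m}\{\mathcal B(u,v)-\mathcal B(u/w,wv)\}.$$
By the Leibniz rule, every term on the right contains a derivative of $w$ or of $1/w$. So the right side is $O(\alpha\eta\|u\|_{h,V}\|v\|_{h,V})$. Lemma 1 and (3) give $\|u-w(0)G_z\|_{n,h}\le C\alpha\|u\|_{n,h}$, with $C$ independent of $\alpha$. Fixing $\alpha\le1/(2C)$, we obtain $\|u\|_{n,h}\lesssim h^{-d/2}\eta^{-1/2}$ from (7).

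The mass bound of Lemma 1 at scale $\ell$ gives $\int w^{-2}dP_n\lesssim\ell^d$. Likewise $\int_{\Omega'}w^{-2}dx\lesssim\ell^d$. The Leibniz rule and Lemma 1 give $h^m\|w\nabla^m(u/w)\|_{L^2}\lesssim\|u\|_{n,h}$. By Cauchy-Schwarz and (8),
$$|(G_z,f^\flat)_n|+h^{2m}|\mathcal B(G_z,f^\sharp)|\lesssim\|u\|_{n,h}\,\ell^{d/2}h^s\lesssim h^s\eta^{-(d+1)/2}.$$
Together with $|f^\flat(0)|\lesssim h^s$, this proves the lemma. ∎

### A.3 Proof of Theorems 1 and 3 (Bias and variance)

We treat $\widehat f^{k,q}_\lambda$ with $q=0$ or $q>(d-1)/2$. Put
$$h=\gamma_k^{-1/(2m)},\qquad a=\lambda\gamma_k,\qquad H=\max\{h,\lambda^{1/(2m)}\}.$$
By Lemma 2, $h\asymp k^{-1/d}$ and $1+a\asymp1+\lambda k^{2m/d}$, and both $h$ and $H$ are admissible. We have $t_j\le1$ for $j\le k$ and $t_j\ge1$ for $j>k$. Define
$$b(f)=f(0)-\sum_{j\le k}\omega_j\varphi_j(0)f_j,\qquad b^{\rm full}(f)=f(0)-\sum_{j\le n}\frac{\varphi_j(0)f_j}{1+\lambda\gamma_j},\qquad W^2=\sum_{j\le k}\omega_j^2\varphi_j(0)^2 .$$
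The variance equals $\sigma^2W^2/n$, and $\mathrm{Bias}_s=\sup_{\mathcal F^s}|b|$.

**Step 1: the variance.** For $j\le k$ we have $\omega_j^2\le2/(1+H^{2m}\gamma_j)$. So $W^2\lesssim H^{-d}$ by Lemma 1.

For the converse, let $I=\{j:H^{2m}\gamma_j<1/2\}$. Every $j\in I$ satisfies $j\le k$ and $\omega_j\gtrsim1$. Fix a bump $\beta$ supported in the unit ball with $\beta(0)=1$. Put $v=\beta(\cdot/(AH))$ and $v'=v-\sum_{j\in I}v_j\varphi_j$. Then
$$\|v'\|_{n,H}^2\le3H^{2m}J(v)\lesssim A^{d-2m}H^d .$$
By Lemma 1, $|v'(0)|\le1/2$ for a large constant $A$. Therefore $1/4\le\|v\|_n^2\sum_{j\in I}\varphi_j(0)^2\lesssim H^dW^2$. This proves $W^2\asymp H^{-d}\asymp\min\{k,\lambda^{-d/(2m)}\}$.

**Step 2: a first lower bound for the bias.** Let $\ell=\varepsilon H$ and $f=c\,\ell^s\beta(\cdot/\ell)$, with $c>0$ such that $f\in\mathcal F^s$. For fixed $\varepsilon$ and large $n$, A3) gives $\|f\|_n\le Cf(0)\ell^{d/2}$, with $C$ independent of $\varepsilon$. By Step 1,
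$$b(f)\ge f(0)-W\|f\|_n\ge f(0)(1-C'\varepsilon^{d/2}).$$
A small fixed $\varepsilon$ gives
$$\mathrm{Bias}_s\gtrsim H^s\asymp\lambda^{s/(2m)}+k^{-s/d}.\tag{9}$$

**Step 3: a contour representation.** Let $\mathcal C$ be the positively oriented circle with diameter $[-2,1]$ if $a\ge1$, and with diameter $[-1/2,1]$ if $a<1$. On $\mathcal C$ we have $1/2\le|z|\le2$, $\eta\asymp|z-1|$ and $|1+az|\gtrsim1+a$. Put
$$\psi(z)=\frac{(1-z)^q}{2\pi i\,z(1+az)},\qquad c_a=\begin{cases}(1+1/a)^q,&a\ge1,\\0,&a<1.\end{cases}$$
For $t\in[0,\infty]\setminus\{1\}$, the residue theorem gives
$$\mu(t):=\oint_{\mathcal C}\psi(z)\frac{t}{t-z}\,dz=1-1_{\{t<1\}}\frac{(1-t)^q}{1+at}-c_a\frac{at}{1+at}.$$
Consequently,
$$b(f)-c_ab^{\rm full}(f)=\mu(\infty)f_\infty(0)+\sum_j\mu(t_j)\varphi_j(0)f_j .$$
If $t_j=1$, then $\mu(t_j)$ denotes the left limit for $j\le k$ and the right limit for $j>k$.

Following the idea of Pleijel (1963), we remove from $\mathcal C$ the arc $\mathcal C_0=\{z\in\mathcal C:|z-1|<c_1h\}$, where $c_1$ is a constant with $c_1h\le1/4$. Let $\mathcal C_1$ be the remaining arc and $z_*$ one of its endpoints. Split $\mu=\mu_0+\mu_1$ accordingly. By (4),
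$$b(f)-c_ab^{\rm full}(f)=\int_{\mathcal C_1}\psi(z)e_z(f)\,dz+\mathcal R(f),\qquad \mathcal R(f)=\mu_0(\infty)f_\infty(0)+\sum_j\mu_0(t_j)\varphi_j(0)f_j .\tag{10}$$

Put $\varepsilon_h=h^{1+q}/(1+a)$. Clearly $|\mu_0(\infty)|\lesssim\varepsilon_h$. We claim that
$$\Big|\int_{\mathcal C_0}\frac{z^l\psi(z)}{t-z}\,dz\Big|\lesssim\frac{\varepsilon_h}{|t-z_*|},\qquad l\in\{0,1\},\quad t\in[0,\infty)\setminus\{1\}.\tag{11}$$
If $|t-1|\ge2c_1h$, this follows from $|t-z|\asymp|t-z_*|$ on $\mathcal C_0$. Otherwise $|t-z_*|\asymp h$, and we use $|t-z|\ge|\operatorname{Im}z|\gtrsim|z-1|$. For $q>0$, integrating $|z-1|^{q-1}$ then gives (11).

For $q=0$, write $z^l\psi(z)=\psi(1)+O(|z-1|/(1+a))$. It remains to note that $|\int_{\mathcal C_0}dz/(t-z)|\le2\pi$, because the endpoints of $\mathcal C_0$ are equidistant from $t$ and the arc meets the real axis only once. This proves (11). The bound passes to both one-sided limits at $t=1$.

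Since $t/(t-z)=1+z/(t-z)$, the two cases of (11) say that
$$|\mu_0(t)|\lesssim\frac{\varepsilon_h\,t}{|t-z_*|},\qquad|\mu_0(t)-\mu_0(\infty)|\lesssim\frac{\varepsilon_h}{|t-z_*|}.$$
By (7), $\|G_{z_*}\|_{n,h}\lesssim h^{-(d+1)/2}$. For $f\in\mathrm{BL}^m$, the first bound on $\mu_0$, the identity $f_\infty(0)=h^{2m}\mathcal B(G_\infty,f)$ and Cauchy-Schwarz give
$$|\mathcal R(f)|\lesssim\varepsilon_h\|G_{z_*}\|_{n,h}\,h^mJ(f)^{1/2}\lesssim\frac{h^{q-(d-1)/2}}{1+a}\,h^mJ(f)^{1/2}.\tag{12}$$
For bounded $f$, write $\mathcal R(f)=\mu_0(\infty)f(0)+\sum_j\{\mu_0(t_j)-\mu_0(\infty)\}\varphi_j(0)f_j$. The second bound on $\mu_0$ then gives the final estimate of (12) with $\sup_\Omega|f|$ in place of $h^mJ(f)^{1/2}$.

**Step 4: the upper bound for the bias.** If $c_a\ne0$, then $\lambda^{1/(2m)}\in[h,1]$ is admissible. Lemma 4 at this scale, with $z=-1$, gives
$$c_a|b^{\rm full}(f)|\lesssim\lambda^{s/(2m)},\qquad f\in\mathcal F^s.\tag{13}$$
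In (10), bound the integral by Lemma 4, and bound $\mathcal R$ by Step 3 and the splitting (8). This yields
$$\mathrm{Bias}_s\lesssim\lambda^{s/(2m)}+\frac{h^s}{1+a}\Big\{\int_{c_1h}^3\eta^{q-(d+1)/2}\,d\eta+h^{q-(d-1)/2}\Big\}.$$
For $q>(d-1)/2$ the braces are $O(1)$. Together with (9) and Step 1, this proves Theorem 3. For $q=0$ they are $O(L_k)$, which is the upper bound of Theorem 1.

**Step 5: the leading term for $q=0$.** Let $f\in C_c^\infty(\{r<r_1\})$. We make three changes in (10). Each costs $O\{(1+a)^{-1}h^{-(d-1)/2}h^mJ(f)^{1/2}\}$.

1. Drop $\mathcal R(f)$, using (12).
2. Replace $G_z$ by $Tg_z$ in $e_z(f)=h^{2m}\mathcal B(G_z,f)$, using (7) and $\int_{\mathcal C_1}\eta^{-3/2}|dz|\lesssim h^{-1/2}$. The integral becomes $h^{2m}\mathcal B(T\kappa_1,f)$, where $\kappa_1$ has Fourier transform $\mu_1(t)/t$ at $t=|h\xi|^{2m}$.
3. Replace $\kappa_1$ by the function $\kappa$ with Fourier transform $\mu(t)/t$. By (11) we have $\|\kappa-\kappa_1\|_h\lesssim\varepsilon_h\|g_{z_*}\|_h$, and (5) applies.

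If $a\ge1$, then $\mu(t)/t$ equals $0$ for $t<1$ and $1/\{t(1+at)\}$ for $t>1$. If $a<1$, it equals $a/(1+at)$ for $t<1$ and $1/t$ for $t>1$. In both cases the jump at $t=1$ is $1/(1+a)$. Hence
$$(1+a)\mu(t)/t=\theta(t)-1_{\{t<1\}},$$
where $\theta$ is Lipschitz and $|\theta(t)|+(1+t)|\theta'(t)|\lesssim1/(1+t)$, uniformly in $a$.

Let $\Theta$ and $\mathcal D$ have Fourier transforms $\theta(|\xi|^{2m})$ and $1_{\{|\xi|<1\}}$. Put $\Theta_h=h^{-d}\Theta(\cdot/h)$ and $\mathcal D_h=h^{-d}\mathcal D(\cdot/h)$. We have shown that
$$(1+a)\{b(f)-c_ab^{\rm full}(f)\}=h^{2m}\mathcal B(T\Theta_h-T\mathcal D_h,f)+O\big(h^{m-(d-1)/2}J(f)^{1/2}\big).\tag{14}$$

For $|\nu|\le m$, the functions $\xi^\nu\theta(|\xi|^{2m})$ are bounded in $H^1$. So $(1+|\cdot|)D^\nu\Theta$ is bounded in $L^2$, and Cauchy-Schwarz gives
$$h^{2m}|\mathcal B(T\Theta_h,f)|\lesssim h^{m-d/2}\,\big\|(1+r/h)^{-1}\nabla^mf\big\|_{L^2}.\tag{15}$$

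The kernel $\mathcal D(x)$ equals $(2\pi|x|)^{-d/2}$ times the Bessel function of order $d/2$ at $|x|$. The classical Bessel asymptotics give, for $|x|\ge1$,
$$\mathcal D(x)=c_d|x|^{-(d+1)/2}\cos(|x|-\phi_d)+O(|x|^{-(d+3)/2}),\qquad c_d>0,\quad\phi_d=(d+1)\pi/4 ,$$
and each derivative of the remainder is also $O(|x|^{-(d+3)/2})$. Thus every derivative of $\mathcal D$ is $O(|x|^{-(d+1)/2})$, and $(-\Delta)^m\mathcal D$ has the same expansion as $\mathcal D$. By (6), there is a constant $c>0$ such that, on $\{h\le r\le r_1\}$,
$$h^{2m}(-\Delta)^mT\mathcal D_h=h^{-(d-1)/2}\big\{c\,\rho\,r^{-(d+1)/2}\cos(r/h-\phi_d)+O(h\,r^{-(d+3)/2})\big\}.\tag{16}$$

**Step 6: the least favourable functions.** Take
$$f=h^s\zeta(r)\cos(r/h-\phi_d),$$
where $\zeta$ is smooth and supported in $(h,r_1)$, with $0\le\zeta\le1$ and $|\zeta^{(l)}|\lesssim h^{-l}$ for $l\le m$. Since $|D^\nu r|\lesssim r^{1-|\nu|}$, we have $|D^\nu f|\lesssim h^{s-|\nu|}$ for $|\nu|\le m$. So a fixed multiple of $f$ lies in $\mathcal F^s$.

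Let $S=\operatorname{supp}f$. Insert (15) and (16) into (14), using $\mathcal B(T\mathcal D_h,f)=\int f\,(-\Delta)^mT\mathcal D_h$. This gives
$$\begin{aligned}\frac{(1+a)\,|b(f)-c_ab^{\rm full}(f)|}{h^{s-(d-1)/2}}\ \ge\ &c\int\zeta(r)\,r^{-(d+1)/2}\cos^2(r/h-\phi_d)\,dx\\&-C\Big\{h\int_Sr^{-(d+3)/2}dx+\Big(h\int_Sr^{-2}dx\Big)^{1/2}+|S|^{1/2}\Big\}.\end{aligned}$$

For $d\ge2$, take $\zeta(r)=\zeta_0(r/\delta)$, where $\zeta_0$ is a fixed bump supported in $(1,2)$ and $h\le\delta<r_1/2$. As $h\to0$, the lower limit of the right side is at least $c'\delta^{(d-1)/2}-C'\delta^{d/2}$, with $c',C'$ independent of $\delta$. We fix $\delta$ so small that this is positive.

For $d=1$, take $\zeta=1$ on $[2h,r_1/2]$. For small $h$, the first integral is $\gtrsim\log(1/h)$, while the braces are $O(1)$.

In both cases (13) shows that, for all $k$ above a fixed constant,
$$\mathrm{Bias}_s\ge c\,\frac{L_kh^s}{1+a}-C\lambda^{s/(2m)} .$$
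Adding a large multiple of (9) gives the lower bound of Theorem 1. For bounded $k$, that lower bound is already contained in (9). ∎

### A.4 Proof of Theorem 2 (Number of basis functions)

Write $\lambda_0=n^{-2m/(2m+d)}$ and $\lambda_1=k^{-2m/d}L_k^{2/3}$. Both are at most one.

First, every linear estimator $(g,y)_n$ of $f_0(0)$ has risk $R_m\gtrsim\lambda_0$. To see this, take the bump $f$ of Step 2 with $s=m$ and the admissible scale $\ell=\lambda_0^{1/(2m)}$. If $\|g\|_n\|f\|_n\le f(0)/2$, the squared bias is $\gtrsim\ell^{2m}=\lambda_0$. Otherwise the variance is $\sigma^2\|g\|_n^2/n\gtrsim\ell^{-d}/n=\lambda_0$.

Now let $k\le K_n$ and put $u=\lambda k^{2m/d}$. By Theorem 1,
$$\mathrm{Bias}_m^2\asymp k^{-2m/d}\Big\{u+\frac{L_k^2}{(1+u)^2}\Big\}.$$
Since $L_k\ge1$, this is $\gtrsim\lambda_1$ for every $\lambda$, and it is $\asymp\lambda$ for $\lambda\ge\lambda_1$. The variance is $O(\lambda_0)$ for $\lambda\ge\lambda_0$. So the infimum of the risk has order $\lambda_0+\lambda_1$, and $\lambda=\max\{\lambda_0,\lambda_1\}$ attains this order.

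Finally let $k>K_n$. Since $d\le2m-1$ and $m\ge2$,
$$(6m-d)(2m+d)-6m(d+2)=12m^2-12m-2md-d^2\ge4m^2-6m-1>0 .$$
Hence $h_n^{6m-d}=o(\lambda_0^3)$. As $L_k\lesssim k^{1/2}$, this implies $\lambda_1\lesssim h_n^{(6m-d)/3}=o(\lambda_0)$. It remains to show that $\lambda=\lambda_0$ gives risk $O(\lambda_0)$.

Lemmas 1 and 4 at scale $\lambda_0^{1/(2m)}$ bound the variance and $b^{\rm full}(f)^2$ by $O(\lambda_0)$, for $f\in\mathcal F^m$. After multiplying $f$ by a fixed cutoff equal to one on $\Omega$, we have $J(f)\lesssim1$. The remaining part of the bias is $v(0)$, where $v=\sum_{j>k}f_j\varphi_j/(1+\lambda_0\gamma_j)$. By Lemma 2, $\gamma_j\gtrsim h_n^{-2m}$ for $j>k$. Lemma 1 at scale $h_n$ therefore gives
$$v(0)^2\lesssim h_n^{-d}\|v\|_{n,h_n}^2\lesssim h_n^{2m-d}J(v)\lesssim h_n^{6m-d}\lambda_0^{-2}=o(\lambda_0).$$
This proves the formula for all $k$. The condition $\lambda_1\lesssim\lambda_0$ is equivalent to $k\gtrsim k_n^*$, which gives the last assertion. ∎
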